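\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}

\title{On the Sharp Threshold for Uniform Propagation of Chaos in Dissipative Systems, with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-uniform propagation of chaos is often proved by requiring the internal decay to dominate the interaction. We determine how much domination is needed. The particles start from a common point of $\R^d$ and have additive noise of intensity $\sigma$. The drift contracts at rate $\lambda$ in a particle's own position, and its dependence on the other particles obeys a given concave, Lipschitz, nonlinear modulus of continuity. Let $\lambda\kappa$ be an explicit Gaussian average of the slope of this modulus. Every model in the class propagates chaos uniformly in time if and only if $\kappa\le1$. For $\kappa$ near $1$, the worst mean square error with $N$ particles has exact order $((1-\kappa)_+N+\sqrt N)^{-1}+(\kappa-1)_+$. No gradient or convolution structure is assumed, and a network of Wilson--Cowan type attains the lower bound. For Lipschitz interactions of oscillation at most $B$, the threshold is $B=\sigma\sqrt{\pi\lambda}$.
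\end{abstract}

\noindent\textbf{Keywords:} McKean--Vlasov equation, uniform propagation of chaos, sharp threshold, critical rate, Gaussian isoperimetry, neural network.

\smallskip
\noindent\textbf{AMS Subject Classification:} 60K35, 60J60, 60E15, 92B20.

\section{Introduction}

This paper determines how strong an interaction a system of dissipative diffusions can bear before its mean field approximation may cease to be uniform in time. The particles take values in $\R^d$ and solve
\begin{equation}\label{particles}
X^j_t=x_{ini}+\int_0^t\Big(\frac1N\sum_{k=1}^Nb(X^j_s,X^k_s)+I(s)\Big)ds+\sigma W^j_t ,
\end{equation}
where the $W^j$ are independent Brownian motions and $I$ is a deterministic input. With $\bar b(x,\mu)=\int b(x,y)\mu(dy)$, the limit processes are
\begin{equation}\label{limit}
\bar X^j_t=x_{ini}+\int_0^t\big(\bar b(\bar X^j_s,\bar\mu_s)+I(s)\big)ds+\sigma W^j_t,\qquad \bar\mu_s=\mathrm{Law}(\bar X^j_s).
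\end{equation}
For Lipschitz $b$, the error $\E|X^j_t-\bar X^j_t|^2$ is $O(1/N)$ on bounded time intervals \cite{Sz}.

Salhi, MacLaurin and Toumi \cite{SMT}, extending Veretennikov \cite{Ve}, bounded this error uniformly in $t$ when $d=1$. With neural networks in mind, they allowed kernels $b(x,y)=b_0(x)+b_1(x,y)$ in which $b_1$ is not a function of $x-y$. Their hypothesis is that the decay due to $b_0$ dominates the other terms. For additive noise and the unweighted quadratic distance, it forces the Lipschitz constant of $b$ in $y$ to be smaller than the rate $\lambda$ at which $b$ contracts in $x$, and it yields the bound $O(N^{-2/3})$. We look for the best possible condition and the best possible rate.

A toy model shows what can be hoped for. Let $\omega$ be a concave modulus of continuity, $e_1$ the first basis vector, and
\begin{equation}\label{toy}
b(x,y)=-\lambda x+\kappa S(y_1)e_1,\qquad S(r)=\tfrac12\,\mathrm{sgn}(r)\,\omega(2|r|),\qquad I=0,\quad x_{ini}=0 .
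\end{equation}
The kernel has modulus $\kappa\omega$ in $y$. As is familiar for firing rate models \cite{THF}, the stationary laws of the limit are Gaussian. Their means $me_1$ solve $\lambda m=\kappa\,\E S(Z+m)$, where $Z$ is a centred real Gaussian variable of variance $\sigma^2/(2\lambda)$. Normalize $\omega$ by
\begin{equation}\label{normal}
\E\,\omega'(2|Z|)=\lambda .
\end{equation}
Then the centred law loses its stability at $\kappa=1$. For a steep sigmoid this is far beyond the Lipschitz condition, which reads $\kappa\omega'(0)<\lambda$.

Another kernel with the same $\lambda$ and the same modulus might lose stability much earlier, by exploiting state-dependent weights, a nonlinear leak, rotations or a time-dependent input. Our result is that none does, and that none has an error of larger order. Let $\cC_\kappa$ be the class of all these models, defined precisely in Section~\ref{sec:assumptions}, and put
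\[
R_N(\kappa)=\frac1{(1-\kappa)_+N+\sqrt N}+(\kappa-1)_+ .
\]

\begin{theorem}\label{main}
Let $\lambda,\sigma,\omega$ satisfy Assumption~\ref{A:omega}. There are positive constants $\eps_0,c,C,N_0$, depending only on $d,\lambda,\sigma,\omega$, such that the following hold for $\frac12\le\kappa\le1+\eps_0$.
\begin{enumerate}
\item[(i)] For every model in $\cC_\kappa$ and every $N$,
\[
\sup_{t\ge0}\E|X^j_t-\bar X^j_t|^2\le C\,R_N(\kappa).
\]
\item[(ii)] The model \eqref{toy} belongs to $\cC_\kappa$, and for $N\ge N_0$ it satisfies
\[
\limsup_{t\to\infty}\mathrm{Cov}(e_1\cdot X^1_t,\,e_1\cdot X^2_t)\ \ge\ \limsup_{t\to\infty}\E|X^j_t-\bar X^j_t|^2\ \ge\ c\,R_N(\kappa).
\]
\end{enumerate}
\end{theorem}

The classes increase with $\kappa$. Hence, for any $\kappa>0$, uniform propagation of chaos holds throughout $\cC_\kappa$ if and only if $\kappa\le1$. The worst rate is $N^{-1}$ below the threshold and $N^{-1/2}$ at the threshold. Above it, the covariance bound shows that the failure concerns the law of two particles, so a different coupling cannot repair it.

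Several earlier methods use the noise to relax the Lipschitz or convexity conditions. They include reflection coupling \cite{DEGZ,LWZ}, sticky coupling \cite{EZ,DEGS} and the entropy hierarchy of Lacker and Le Flem \cite{LL}. They are easiest to compare for kernels whose oscillation in $y$ is at most $B$. The equation that dominates the sticky coupling has a phase transition at $B/(\sigma\sqrt\lambda)=2/\sqrt\pi$ \cite[Proposition~6]{DEGS}. Theorem~2.1 of \cite{LL}, used with Pinsker's inequality and the log-Sobolev constant $\sigma^2/(4\lambda)$, applies when $B/(\sigma\sqrt\lambda)<\sqrt2$; it bounds the entropy of the marginals, which we do not study. Corollary~\ref{bounded} shows that the true constant for Lipschitz kernels is $\sqrt\pi$, endpoint included.

Critical fluctuations of size $N^{-1/4}$ go back to Dawson \cite{Da} for the Curie--Weiss diffusion. Monmarch\'e \cite{Mo} recently proved uniform propagation of chaos for that model at its critical temperature, using its free energy. The models in $\cC_1$ need not have a free energy or even a stationary law. We know of no earlier result giving the threshold, or the critical rate, for such a class.

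The upper bound rests on two facts. First, a dissipative diffusion responds to a bounded forcing no more than an Ornstein--Uhlenbeck process does (Lemma~\ref{L:compare}). To show this we combine Gaussian isoperimetry \cite{Bo} with the coupling by change of measure of \cite{ATW}. Optimizing the shift in that coupling is an idea found in \cite{AC}, and turning it into a comparison with two Gaussian laws is an idea from differential privacy \cite{BSA}. Second, even at the threshold, the mean field flow over a time $T$ extends to complex perturbations of size $T^{-1/2}$ of its initial condition (Lemma~\ref{L:complex}). Cauchy's inequality then gives the second derivative bound needed in the usual expansion along the flow \cite{CST,DT}.

Section~\ref{sec:assumptions} lists the assumptions. Section~\ref{sec:proof} proves the theorem, its corollary and the supporting lemmas. Section~\ref{sec:application} treats the neural network of \cite{SMT}.

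\section{Assumptions}\label{sec:assumptions}

\begin{assump}\label{A:omega}
The constants $\lambda$ and $\sigma$ are positive. The function $\omega:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not linear. It satisfies $\omega(0)=0$, $L:=\omega'(0)<\infty$ and \eqref{normal}.
\end{assump}

Derivatives of $\omega$ and $S$ are taken from the right. Condition \eqref{normal} only fixes the unit in which $\kappa$ is measured. Linear moduli must be excluded: for them, the error in \eqref{toy} with $\kappa=1$ grows linearly in $t$.

A model $(b,I,x_{ini})$ belongs to $\cC_\kappa$ when it satisfies the following.

\begin{assump}\label{A:model}
The input $I$ is continuous, $b$ is locally Lipschitz with polynomial growth, and for all $x,x',y,y'\in\R^d$,
\begin{align}
(b(x,y)-b(x',y))\cdot(x-x')&\le-\lambda|x-x'|^2,\label{diss}\\
|b(x,y)-b(x,y')|&\le\kappa\,\omega(|y-y'|).\label{mod}
\end{align}
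\end{assump}

By the standard monotonicity argument, \eqref{particles} and \eqref{limit} then have unique strong solutions with moments of all orders. Superlinear decay is allowed. Sublinear decay and multiplicative noise, which are also discussed in \cite{SMT}, lie outside our setting.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Rescaling time by $\lambda$ and space by $\sigma/\sqrt{2\lambda}$ leaves $\kappa$ unchanged. We therefore take $\lambda=1$ and $\sigma=\sqrt2$, so that $Z$ is standard normal. Put $\delta=(1-\kappa)_+$. Call a horizon $T>0$ \emph{allowed} if
\[
(\kappa-1)(1+T)\le2\eps_0 .
\]
Every horizon is allowed when $\kappa\le1$. Since $\omega$ is not linear, \eqref{normal} gives $\omega'(\infty)<1$. We take $\eps_0\le1/48$ with $(1+\eps_0)\omega'(\infty)<1$, and reduce it once more in Lemma~\ref{L:real}. Constants $c,C$ depend only on $d$ and $\omega$. Constants $C_*$ may also depend on the model and on a finite time interval. We write $\cW_1$ for the Wasserstein distance.

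\begin{proof}[Proof of (i)]
\emph{Step 1: smoothing.} We may assume that $I$ is $C^1$, that $b$ is smooth with bounded derivatives of all positive orders, and that
\[
\tilde b(x,y):=b(x,y)-b(x,0)
\]
is bounded. Indeed $A_y(x)=-b(x,y)-x$ is continuous and monotone in $x$. Its resolvent $J_y=(\mathrm{Id}+\eps A_y)^{-1}$ is nonexpansive, which gives $|J_y-J_{y'}|\le\eps\sup|A_y-A_{y'}|$. So replacing $A_y$ by the monotone Lipschitz map $(\mathrm{Id}-J_y)/\eps$ preserves \eqref{diss} and \eqref{mod}. Next replace $y$ by its projection on the ball of radius $1/\eps$, and mollify $b$ and $I$. These operations preserve both conditions too. The resulting coefficients converge locally uniformly, under a common polynomial bound. By Gronwall's lemma and dominated convergence, the solutions converge in $L^2$ for fixed $N$ and $t$.

\emph{Step 2: complex drifts.} An \emph{admissible drift} is a field $a(\tau,x)=\bar b(x,\rho_\tau)+I(\tau)$, where $\rho$ is a weakly continuous curve of probability measures. It is dissipative at rate $1$. One example is $a^0=b(\cdot,0)+I$. A \emph{perturbation} is a continuous field $w(\tau,x)\in\mathbb C^d$ which, on bounded time intervals, is bounded together with all its $x$-derivatives. If $Y$ has drift $a$ and $Y_s=x$, set
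\[
P^{a+w}_{s,t}f(x)=\E\Big[f(Y_t)\exp\Big(\frac1{\sqrt2}\int_s^tw(\tau,Y_\tau)\cdot dW_\tau-\frac14\int_s^t(w\cdot w)(\tau,Y_\tau)\,d\tau\Big)\Big].
\]
The dot product is bilinear, so this expression is entire in $w$. For real $w$ it is the transition operator with drift $a+w$. By analytic continuation it depends only on $a+w$, obeys Duhamel's formula, and equals $\sum_{n\ge0}D_n(w,\dots,w)f$. Here $D_0=P^a_{s,t}$ and
\begin{equation}\label{dyson}
D_n(w_1,\dots,w_n)=\int_{s<\tau_1<\dots<\tau_n<t}P^a_{s,\tau_1}\,w_1(\tau_1)\cdot\nabla P^a_{\tau_1,\tau_2}\cdots w_n(\tau_n)\cdot\nabla P^a_{\tau_n,t}\;d\tau .
\end{equation}
The series converges in operator norm on each $C^k_b$, by the standard estimate $\|P^a_{\tau,t}\|_{C^k_b\to C^{k+1}_b}\le C_*(t-\tau)^{-1/2}$.

\emph{Step 3: the complex mean field flow.} Let $\cB$ be the closed complex span of the Dirac masses in the dual of $C^3_b$. It contains all finite measures and the dipoles $\zeta_{x,e}:f\mapsto e\cdot\nabla f(x)$, $|e|=1$. For $\xi\in\cB$ write $\tilde b(x,\xi)=\xi(\tilde b(x,\cdot))$. The mean field equation started from $\xi$ at time $s$ is
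\begin{equation}\label{fixed}
\nu_\tau=F(\xi,\nu)_\tau:=\xi P_{s,\tau}^{\,a^0+\tilde b(\cdot,\nu)} .
\end{equation}
The unknown is a bounded curve in $\cB$ that is continuous against each $f\in C^3_b$. The map $F$ is entire. On bounded sets, Duhamel's formula gives
\begin{equation}\label{volterra}
\|F(\xi,\nu)_\tau-F(\xi',\nu')_\tau\|\le C_*\|\xi-\xi'\|+C_*\int_s^\tau(\tau-r)^{-1/2}\|\nu_r-\nu'_r\|\,dr .
\end{equation}
Thus solutions are unique, and Picard iterates converge uniformly whenever they are uniformly bounded. Denote the solution by $\Phi_{s,\tau}\xi$. On probability measures this is the McKean--Vlasov flow.

Suppose that $\xi$ is close enough to a probability measure, and start the iteration at the flow of that measure. By \eqref{volterra} and induction, the iterates stay within $C_*$ times the initial distance. Hence, for fixed $t$, the map $\Phi_{s,t}$ is holomorphic and bounded on a neighbourhood of the probability measures. The width of the neighbourhood and the bound are uniform in $s\le t$.

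\emph{Step 4: two elementary bounds.} Fix $t$ and define a cubic polynomial on $\cB$ by
\[
\Gamma(\xi)=\xi(u\cdot u),\qquad u=\tilde b(\cdot,\xi-\bar\mu_t).
\]
Let $\mu^N_t$ be the empirical measure of \eqref{particles}. Exchangeability and \eqref{diss} give
\[
\tfrac d{dt}\E|X^1_t-\bar X^1_t|^2\le-\E|X^1_t-\bar X^1_t|^2+\E\Gamma(\mu^N_t).
\]
It therefore suffices to prove $\E\Gamma(\mu_t^N)\le CR_N(\kappa)$ for each $t$.

We also need
\begin{equation}\label{moment}
\sup_s\E\,\cW_1(\mu^N_s,\bar\mu_s)^2\le C .
\end{equation}
Let $Y$ be a copy of $\bar X^1$ independent of the particles. Put $v(s)=\E|X^1_s-Y_s|^2$ and $\Delta_s=\iint|x-y|\,\mu^N_s(dx)\bar\mu_s(dy)$. Then $\cW_1(\mu^N_s,\bar\mu_s)\le\Delta_s$ and $\E\Delta_s^2\le v(s)$. By the choice of $\eps_0$, there is a fixed $\ell<1$ with $\kappa\omega(r)\le\ell r+C$. So the two drifts differ by at most $\ell\Delta_s+C$ at every point. It\^o's formula gives $v'\le-2(1-\ell)v+C\sqrt v+4d$, and \eqref{moment} follows because $v(0)=0$.

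\emph{Step 5: a second derivative bound.} Put $U_s=\Gamma\circ\Phi_{s,t}$, and suppose that $T=t-s$ is allowed. Let $\nu$ be a probability measure with a first moment, and $\Lambda=1+\cW_1(\nu,\bar\mu_s)$. Lemma~\ref{L:real} gives
\begin{equation}\label{Usmall}
U_s(\nu)\le C\Lambda^2(1+T)^{-1}e^{-\delta T/2}.
\end{equation}
Let $\zeta$ be a dipole. By Lemmas~\ref{L:real} and~\ref{L:complex}, the function $z\mapsto U_s(\nu+z\zeta)$ is holomorphic on a disc of radius $c(1+T)^{-1/2}$. It is bounded there by $C(1+T^{-1/2})$ times the right side of \eqref{Usmall}. Cauchy's inequality yields
\begin{equation}\label{hessian}
|U_s''(\nu)[\zeta,\zeta]|\le C\Lambda^2\,(1+T^{-1/2})\,e^{-\delta T/2}.
\end{equation}

\emph{Step 6: expansion along the flow.} Let $T\le t$ be allowed, and divide $[t-T,t]$ into steps of length $h$. On a step $[s,s+h]$ write
\[
\mu=\mu^N_s,\qquad\mu'=\mu^N_{s+h},\qquad\mu''=\Phi_{s,s+h}\,\mu,
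\]
so that $U_s(\mu)=U_{s+h}(\mu'')$. The errors below are measured in the norm of $\cB$ and in any $L^p(\Prob)$, with constants independent of $h$ and $s$. We have
\[
\mu'-\mu=\frac{\sqrt2}N\sum_{j=1}^N\sum_{i=1}^d(W^{j,i}_{s+h}-W^{j,i}_s)\,\zeta_{X^j_s,e_i}+O(h).
\]
By It\^o's formula, both $\mu''$ and $\E[\mu'|\mathcal F_s]$ act on $f\in C^3_b$ as
\[
\mu\big(f+h\Delta f+h(\bar b(\cdot,\mu)+I(s))\cdot\nabla f\big)+O(h^{3/2}\|f\|_{C^3_b}).
\]
By Step 3, the first three derivatives of $U_{s+h}$ are bounded on the convex set of probability measures. Expand around $\mu$. The first order terms cancel in expectation up to $O(h^{3/2})$, and we obtain
\[
\E U_{s+h}(\mu')-\E U_s(\mu)=\frac h{N^2}\sum_{j,i}\E\,U_{s+h}''(\mu)[\zeta_{X^j_s,e_i},\zeta_{X^j_s,e_i}]+O(h^{3/2}).
\]
The last step contributes $O(h)$. On the other steps use \eqref{hessian}, \eqref{moment} and $\cW_1(\bar\mu_s,\bar\mu_{s+h})=O(\sqrt h)$. Summing, applying \eqref{Usmall} at time $t-T$, and letting $h\to0$ gives
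\begin{equation}\label{master}
\E\Gamma(\mu^N_t)\le\frac{Ce^{-\delta T/2}}{1+T}+\frac CN\int_0^T(1+\tau^{-1/2})e^{-\delta\tau/2}\,d\tau .
\end{equation}
This also holds for allowed $T>t$: start the sum at time $0$, where $U_0(\delta_{x_{ini}})=0$.

If $\kappa\le1$, the choice $T=\sqrt N$ gives $C/\sqrt N$. If $\kappa<1$, letting $T\to\infty$ also gives $C/(\delta N)$. If $\kappa>1$, the horizon $T=\min(\sqrt N,\eps_0/(\kappa-1))\ge1$ is allowed and gives $C(N^{-1/2}+\kappa-1)$. This proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
The function $S$ has modulus $\omega$. This follows from subadditivity of $\omega$ for two points of the same sign, and from concavity for points of opposite signs. So \eqref{toy} belongs to $\cC_\kappa$. Only the first coordinate matters, and we take $d=1$.

Since $S$ is odd, the $\bar X^j$ are centred Ornstein--Uhlenbeck processes, with variance $1-e^{-2t}$. Moreover $X^j_t=\bar X^j_t+M_t$, where $M$ does not depend on $j$. Put $D=\limsup_t\E M_t^2$, which is finite by (i), and
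\[
\alpha_t=\frac1N\sum_{k=1}^NS'(\bar X^k_t+M_t)\in[0,L].
\]

We first bound $\E\alpha_t$ from below. The function $H_t(m)=\E S'(\bar X^1_t+m)$ is even, and $|H_t''|\le C$ for $t\ge1$. Also $H_t(0)\ge1$, by \eqref{normal} and the monotonicity of $\omega'$. The total variation of $S'$ is at most $2L$. Hence $|\alpha_t-H_t(M_t)|\le2LK_N$, where $K_N$ is the Kolmogorov distance between $\bar\mu_t$ and the empirical law of the $\bar X^k_t$. The inequality $\Prob(K_N>r)\le2e^{-2Nr^2}$ of \cite{Ma} gives $\E K_N\le CN^{-1/2}$. So there is a time $t_0$ such that
\begin{equation}\label{slope}
\E\alpha_t\ge1-\eta\quad(t\ge t_0),\qquad\eta:=C(D+N^{-1/2}).
\end{equation}
If $\eta\ge\frac12$, then $D\ge c$ for $N\ge N_0$, which is enough. Otherwise $\beta:=\kappa(1-\eta)\ge\frac14$.

Next we compute the response to a common input. Let $\psi\ge0$ be a bounded function on $[0,t]$, and add $(\eps/\sqrt2)\int_0^\cdot\psi$ to every $W^k$, with $\eps>0$. All the $X^k$ then move by the same amount $\eps y^\eps$, where
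\[
\dot y^\eps=(-1+\kappa\alpha^\eps)y^\eps+\psi,\qquad y^\eps_0=0,
\]
and $\alpha^\eps\in[0,L]$ is an average of difference quotients of $S$. Thus $y^\eps$ is nonnegative and bounded, and $\alpha^\eps\to\alpha$ as $\eps\downarrow0$. Put $\Xi=2^{-1/2}\sum_k\int_0^t\psi\,dW^k$. Differentiating the Cameron--Martin formula gives
\begin{equation}\label{response}
\E[M_t\,\Xi]=\int_0^t\psi(\tau)\,\E\Big[e^{-\int_\tau^t(1-\kappa\alpha_s)ds}-e^{-(t-\tau)}\Big]d\tau .
\end{equation}

For $\tau\ge t_0$, Jensen's inequality and \eqref{slope} bound the expectation on the right below by $\phi(t-\tau)$, where $\phi(s)=e^{-(1-\beta)s}-e^{-s}$. Take $\psi(\tau)=\phi(t-\tau)\mathbf 1_{\tau\ge t_0}$. As $\E\Xi^2=\frac N2\int\psi^2$, the Cauchy--Schwarz inequality gives
\[
\E M_t^2\ge\frac2N\int_0^{t-t_0}\phi(s)^2ds .
\]
Since $D$ is finite, this forces $\beta<1$, and then
\[
D\ge\frac{\beta^2}{N(1-\beta)(2-\beta)}\ge\frac c{N(\delta+D+N^{-1/2})}.
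\]
Whether or not $D\ge N^{-1/2}$, it follows that $D\ge c/(\delta N+\sqrt N)$. If $\kappa>1$, we thus have $N^{-1/2}\le CD$, and $\beta<1$ gives $\kappa-1<\kappa\eta\le CD$. In all cases $D\ge cR_N(\kappa)$.

Finally take $\psi(\tau)=e^{-(t-\tau)}$, so that $2\Xi=\sum_k\bar X^k_t$. The right side of \eqref{response} is nonnegative, so $\E[M_t\bar X^1_t]\ge0$ by exchangeability. By symmetry $\E X^j_t=0$. Therefore $\mathrm{Cov}(X^1_t,X^2_t)=\E M_t^2+2\E[M_t\bar X^1_t]\ge\E M_t^2$.
\end{proof}

We return to general $\lambda$ and $\sigma$ for the corollary.

\begin{corollary}\label{bounded}
Fix $B>0$. Consider the models satisfying Assumption~\ref{A:model} with \eqref{mod} replaced by
\[
|b(x,y)-b(x,y')|\le\min(K|y-y'|,B)\quad\text{for some finite }K>0.
\]
If $B\le\sigma\sqrt{\pi\lambda}$, each of them satisfies $\sup_t\E|X^j_t-\bar X^j_t|^2\le C/N$, with $C=C(d,\lambda,\sigma,B,K)$. If $B>\sigma\sqrt{\pi\lambda}$, then for one of them this supremum stays bounded away from zero as $N\to\infty$.
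\end{corollary}

\begin{proof}
Write $\min(Kr,B)=\kappa\omega(r)$ with $\omega$ normalized by \eqref{normal}. Then
\[
\kappa=\frac K\lambda\,\Prob\Big(|Z|<\frac B{2K}\Big),
\]
which increases strictly to $B/(\sigma\sqrt{\pi\lambda})$ as $K\to\infty$. In the first case $\kappa<1$, and we apply (i) to the class $\cC_{\max(\kappa,1/2)}$. In the second case $\kappa>1$ for large $K$, and we apply (ii) with $\min(\kappa,1+\eps_0)$ in place of $\kappa$.
\end{proof}

It remains to prove the lemmas. We again take $\lambda=1$ and $\sigma=\sqrt2$, and keep the notation of Steps 1--3. Since $I$ is arbitrary, the initial time may be taken to be $0$. Let $\cL$ be the set of real $f\in C_b^\infty$ with $|f(x)-f(y)|\le\omega(|x-y|)$. By \eqref{mod},
\begin{equation}\label{test}
\kappa^{-1}e\cdot\tilde b(x,\cdot)\in\cL\qquad\text{for every }x\text{ and every unit vector }e .
\end{equation}

Define $\Psi(m)=2\,\E S(Z+m/2)$, so that $\Psi(0)=0$ and $\Psi'(0)=1$. There is a nonzero finite measure $\vartheta$ on $(0,\infty)$ with $S'(y)=\omega'(\infty)+\vartheta((|y|,\infty))$ almost everywhere. Thus
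\[
\Psi'(m)=\omega'(\infty)+\int\Prob(|Z+m/2|<r)\,\vartheta(dr).
\]
This function is even, is strictly decreasing for $m>0$, and has a negative second derivative at $0$. Hence there is $c_0\in(0,1]$ such that
\begin{equation}\label{cubic}
\Psi(m)\le m-2c_0\,m\min(m^2,1)\qquad(m\ge0).
\end{equation}

\begin{lemma}\label{L:compare}
Let $a$ be admissible and let $u$ be a real perturbation. Suppose that $m\in C^1([0,t])$ satisfies $m>0$, $m'<m$ and $\|u(\tau)\|_\infty\le m(\tau)+m'(\tau)$. Then, for $f\in\cL$,
\[
\|P^{a+u}_{0,t}f-P^a_{0,t}f\|_\infty\le\Psi(m(t)),\qquad\|D_1(u)f\|_\infty\le m(t).
\]
\end{lemma}

\begin{proof}
Write $\bar m=m(t)$, $\eta(\tau)=2\bar me^{\tau-t}$ and $\varrho(\tau)=m(\tau)-\bar me^{\tau-t}$. Since $e^{-\tau}m(\tau)$ is strictly decreasing, $\varrho>0$ on $[0,t)$, while $\varrho(t)=0$. Let $X$ have drift $a+u$. On $[0,t)$, with the same starting point and the same Brownian motion, solve
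\[
dY=(a(\tau,Y)+v)\,d\tau+\sqrt2\,dW,\qquad v=\eta\,(X-Y)/\varrho .
\]
Dissipativity gives, almost everywhere,
\[
\tfrac d{d\tau}|X-Y|\le-(1+\eta/\varrho)|X-Y|+m+m' .
\]
The function $\varrho$ satisfies this relation with equality. Hence $|X-Y|\le\varrho$ and $|v|\le\eta$, and $Y$ extends to time $t$ with $Y_t=X_t$.

The integral $\Theta=2^{-1/2}\int_0^tv\cdot dW$ has quadratic variation $\langle\Theta\rangle\le\frac12\int_0^t\eta^2\le\bar m^2$. Let $Z'$ be an independent standard normal variable, and put $\Theta'=\Theta+(\bar m^2-\langle\Theta\rangle)^{1/2}Z'$. Computing its Laplace transform shows that $\Theta'$ is centred Gaussian with variance $\bar m^2$. Define $\mathbb Q=e^{-\Theta'-\bar m^2/2}\,\Prob$. On the $\sigma$-field of $W$ its density is $e^{-\Theta-\langle\Theta\rangle/2}$, so $Y$ has drift $a$ under $\mathbb Q$. Moreover $G=\bar m+\Theta'/\bar m$ is standard normal under $\mathbb Q$.

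Let $f^*$ be the nondecreasing left-continuous function for which $f^*(Z)$ has the $\mathbb Q$-law of $f(Y_t)$. The Hardy--Littlewood rearrangement inequality gives
\begin{equation}\label{rearr}
\E f(X_t)=\E_{\mathbb Q}\big[f(Y_t)e^{\bar mG-\bar m^2/2}\big]\le\E\big[f^*(Z)e^{\bar mZ-\bar m^2/2}\big]=\E f^*(Z+\bar m).
\end{equation}

We claim that $f^*$ has modulus $\omega$. Adding a Cameron--Martin path $g$ to the driving Brownian motion moves the diffusion with drift $a$, at time $t$, by at most
\[
\sqrt2\int_0^te^{-(t-\tau)}|\dot g(\tau)|\,d\tau\le\|\dot g\|_{L^2}.
\]
Let $\mathcal N$ be the normal distribution function. Borell's inequality \cite{Bo} states that if a set has Wiener measure at least $\mathcal N(y)$, then its sum with the Cameron--Martin ball of radius $r$ has measure at least $\mathcal N(y+r)$. Applied to $\{f(Y_t)\le f^*(y)\}$, it gives $f^*(y+r)\le f^*(y)+\omega(r)$, as claimed.

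The function $k(y)=\mathcal N'(y-\bar m/2)-\mathcal N'(y+\bar m/2)$ is odd, and positive for $y>0$. Therefore
\[
\E f^*(Z+\bar m)-\E f^*(Z)=\int_0^\infty\big(f^*(\tfrac{\bar m}2+y)-f^*(\tfrac{\bar m}2-y)\big)k(y)\,dy\le\int_0^\infty\omega(2y)k(y)\,dy=\Psi(\bar m).
\]
Together with \eqref{rearr}, applied to $f$ and $-f$, this proves the first bound. For the second, replace $(u,m)$ by $(\eps u,\eps m)$, divide by $\eps$ and let $\eps\to0$.
\end{proof}

\begin{lemma}\label{L:real}
Let $\nu,\nu'$ be probability measures with first moments. If $\eps_0$ is small enough, depending only on $\omega$, then for every allowed $T$,
\[
\|\tilde b(\cdot,\Phi_{0,T}\nu-\Phi_{0,T}\nu')\|_\infty\le C\,(1+\cW_1(\nu,\nu'))\,(1+T)^{-1/2}e^{-\delta T/4}.
\]
\end{lemma}

\begin{proof}
Write $\cW=\cW_1(\nu,\nu')$ and $u(\tau)=\tilde b(\cdot,\Phi_{0,\tau}\nu-\Phi_{0,\tau}\nu')$. The norm $\|u(\tau)\|_\infty$ is continuous in $\tau$. If $a$ is the drift of the solution started from $\nu'$, then
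\[
\Phi_{0,t}\nu-\Phi_{0,t}\nu'=(\nu-\nu')P^a_{0,t}+\nu(P^{a+u}_{0,t}-P^a_{0,t}).
\]
For $f\in\cL$, the function $P^a_{0,t}f$ is $Le^{-t}$-Lipschitz. Let $m$ be positive and decreasing. By \eqref{test} and Lemma~\ref{L:compare}, as long as $\|u\|_\infty\le m+m'$ on $[0,t]$,
\[
\|u(t)\|_\infty\le2L\cW e^{-t}+\kappa\Psi(m(t)).
\]
Also $\|u(0)\|_\infty\le2L\cW$. If the right side of the display is strictly less than $m(t)+m'(t)$ throughout $[0,T]$, there can be no first time of equality, and so $\|u(T)\|_\infty\le m(T)$.

Take $T_0=2/c_0$, $n=T_0+t$ and $m(t)=An^{-1/2}e^{-\delta t/4}$. By \eqref{cubic} and $\kappa\ge\frac12$, it suffices that
\begin{equation}\label{barrier}
\frac{2L\cW e^{-t}}{m(t)}+\frac1{2n}+(\kappa-1)_+<\frac{3\delta}4+c_0\min(m(t)^2,1).
\end{equation}
Choose $A=C(1+\cW)$ so large that $A^2\ge2e/c_0$ and the first term is at most $1/(4n)$. Take $\eps_0\le1/(8T_0)$, so that the third term is at most $1/(4n)$. The left side of \eqref{barrier} is then at most $1/n$. If $\delta n\ge2$, the right side is at least $3/(2n)$. Otherwise $m(t)^2\ge A^2/(en)$, and the right side is at least $2/n$.
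\end{proof}

\begin{lemma}\label{L:series}
There is an absolute constant $C_0$ with the following property. Let $a$ be admissible, let $f\in C_b^1$ be real, and let $w_1,\dots,w_n$ be real perturbations with $\|w_k(\tau)\|_\infty\le\epsilon_ke^{-\theta_k\tau}$ and $\theta_k\ge0$. Put $\theta=\min(\frac12,\sum\theta_k)$, $\Pi=C_0^n\epsilon_1\cdots\epsilon_n$ and $D_n=D_n(w_1,\dots,w_n)$. Then
\begin{align*}
\|D_nf\|_\infty&\le\Pi\,e^{-\theta t}\min(\|f\|_\infty,\|\nabla f\|_\infty)&&(n\ge1),\\
\|\nabla D_nf\|_\infty&\le\Pi\min\big(e^{-t/2}\|\nabla f\|_\infty,\ (n+1)^{3/2}t^{-1/2}\|f\|_\infty\big)&&(n\ge0).
\end{align*}
\end{lemma}

\begin{proof}
The derivative of the stochastic flow over a time $\tau$ has norm at most $e^{-\tau}$. Hence, with $\gamma(\tau)=(e^{2\tau}-1)^{-1/2}$,
\[
\|\nabla P^a_{s,s+\tau}f\|_\infty\le\min\big(e^{-\tau}\|\nabla f\|_\infty,\ \gamma(\tau)\|f\|_\infty\big).
\]
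The second of these bounds comes from the Bismut--Elworthy--Li formula \cite{EL},
\[
e\cdot\nabla P^a_{0,\tau}f=\frac1{\sqrt2}\,\E\Big[f(Y_\tau)\int_0^\tau g(r)\,(\nabla Y_r\,e)\cdot dW_r\Big],\qquad\int_0^\tau g=1,
\]
with $g(r)$ proportional to $e^{2r}$. Note that $e^{-\tau}\le\gamma(\tau)\le\tau^{-1/2}$, and set $C_0=\int_0^\infty e^{\tau/2}\gamma(\tau)\,d\tau$.

Insert the gradient bounds in \eqref{dyson}. For $D_nf$, use $\prod e^{-\theta_k\tau_k}\le e^{-\theta t}e^{(t-\tau_1)/2}$ and integrate over the $n$ gaps that follow $\tau_1$. For $\nabla D_nf$ there are $n+1$ gaps, with sum $t$. Distributing $e^{t/2}$ over them and integrating over the first $n$ gives the first estimate. For the second, one gap is at least $t/(n+1)$. Bound its factor by $((n+1)/t)^{1/2}$ and integrate over the others.
\end{proof}

The last lemma uses a parity property. The imaginary part of a solution is odd in the imaginary part of its drift. Its linear term is controlled by Lemma~\ref{L:compare}, and the terms that persist beyond it are cubic. A perturbation of size $r$ therefore stays small for a time of order $r^{-2}$.

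\begin{lemma}\label{L:complex}
There is $\eps\in(0,1)$, depending only on $\omega$, with the following property. Let $T$ be allowed, $r=\eps(1+T)^{-1/2}$, $\nu$ a probability measure and $\zeta$ a dipole. Then $\nu^z=\Phi_{0,T}(\nu+z\zeta)$ exists and is holomorphic for $|z|<r$. For $|z|\le r/2$ and $f\in C_b^\infty$,
\[
\|\tilde b(\cdot,\nu^z-\nu^0)\|_\infty\le Cre^{-\delta T/4},\qquad|\nu^z(f)|\le C(1+T^{-1/2})\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
On $[0,T]$ put
\[
\chi(t)=2-e^{-t/4}+\frac t{4(1+T)},\qquad m(t)=20Lr\,e^{-\delta t/4}\chi(t),\qquad Q=m+m' .
\]
Then $1\le\chi\le3$ and $0<\chi'\le\frac12$. It follows that $m'<m$ and $0<Q(t)\le80Lre^{-\delta t/4}$. Since $T$ is allowed and $\eps_0\le1/48$,
\begin{equation}\label{room}
Q-\kappa m\ge20Lre^{-\delta t/4}\big(\chi'-3(\kappa-1)_+\big)\ge5Lre^{-t/2}+\frac{2Lr}{1+T}\,e^{-\delta t/4}.
\end{equation}

Fix $|z|\le r$. Call a complex drift \emph{good} if it can be written $a+p+iq$, where $a$ is admissible and $p,q$ are real perturbations with
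\[
\|p(t)\|_\infty\le4Lre^{-t/2}+Kr^2,\qquad\|q(t)\|_\infty\le Q(t).
\]
We shall choose $K$ first and then $\eps$. In particular $\eps$ will be so small that $C_0(\|p\|_\infty+\|q\|_\infty)\le\frac12$. We show that one Picard step for \eqref{fixed} takes a good drift to a good drift.

Write $P=P^{a+p+iq}_{0,t}$, and let $\rho_t=\nu P^{a+p}_{0,t}$, which is a probability measure. Expand \eqref{dyson} into words in the letters $p$ and $iq$. By Lemma~\ref{L:series}, all the sums below converge geometrically. For $f\in\cL$ we claim that
\begin{align}
|z\zeta(Pf)|&\le2Lre^{-t/2},\label{w1}\\
|\mathrm{Re}\,\nu(Pf)-\rho_t(f)|&\le C_1r^2,\label{w2}\\
|\mathrm{Im}\,\nu(Pf)|&\le m(t)+C_2\big(r^2e^{-t/2}+r^3e^{-\delta t/4}\big),\label{w3}
\end{align}
where $C_1$ depends only on $L$, and $C_2$ only on $L$ and $K$.

Estimate \eqref{w1} follows by summing the gradient bound of Lemma~\ref{L:series}. In \eqref{w2}, the words without $q$ sum to $\rho_t(f)$, and every other real word contains $q$ at least twice. In \eqref{w3} there are three kinds of words.
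\begin{itemize}
\item The word $D_1(q)$ contributes at most $m(t)$, by Lemma~\ref{L:compare}.
\item Words containing $q$ at least three times contribute $O(r^3e^{-\delta t/4})$.
\item The remaining words contain $q$ once and $p$ at least once. Split one occurrence of $p$ into two fields, bounded by $4Lre^{-\tau/2}$ and by $Kr^2$. The two parts contribute $O(r^2e^{-t/2})$ and $O(Kr^3e^{-\delta t/4})$.
\end{itemize}

The next iterate is $\nu^+_t=(\nu+z\zeta)P$. Its drift is $a^++p^++iq^+$, where $a^+=\bar b(\cdot,\rho)+I$ is admissible and
\[
p^+=\tilde b(\cdot,\mathrm{Re}\,\nu^+-\rho),\qquad q^+=\tilde b(\cdot,\mathrm{Im}\,\nu^+).
\]
By \eqref{test}, \eqref{w1}--\eqref{w3} and $\kappa\le2$,
\begin{align*}
\|p^+(t)\|_\infty&\le4Lre^{-t/2}+2C_1r^2,\\
\|q^+(t)\|_\infty&\le\kappa m(t)+(4L+2C_2r)\,re^{-t/2}+\frac{2C_2\eps^2r}{1+T}\,e^{-\delta t/4}.
\end{align*}
Take $K=2C_1$, and then $\eps$ so small that also $2C_2\eps\le L$. By \eqref{room}, the new drift is good.

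Start the iteration from the constant curve $\nu$, whose drift is good. Every iterate is entire in $z$. By Lemma~\ref{L:series}, each of them acts on $f$ with size at most $C\|f\|_{C^1_b}$ on $[0,T]$, and at most $C(1+T^{-1/2})\|f\|_\infty$ at time $T$. By \eqref{volterra} they converge, uniformly for $|z|\le r$, to the solution of \eqref{fixed}. This proves existence, holomorphy and the second estimate.

For a real unit vector $e$, the holomorphic function $g(z)=e\cdot\tilde b(x,\nu^z-\nu^0)$ vanishes at $0$ and satisfies $|\mathrm{Im}\,g|\le Q(T)$ for $|z|<r$. The Borel--Carath\'eodory inequality gives $|g(z)|\le2Q(T)$ for $|z|\le r/2$. This proves the first estimate.
\end{proof}

\section{Application}\label{sec:application}

Section 4 of \cite{SMT} considers membrane potentials satisfying
\begin{equation}\label{network}
dV^j_t=\Big(-\frac{V^j_t}{\tau_m}+\frac1N\sum_{k=1}^NJ(V^j_t,V^k_t)\,\mathsf s(V^k_t)+I(t)\Big)dt+\sigma\,dW^j_t,\qquad\mathsf s(y)=\frac1{1+e^{-y}},
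\end{equation}
with a common deterministic initial value. The synaptic weight $J$ is $C^1$ and is bounded together with its derivatives. We assume that $\sigma>0$ and that $I$ is continuous.

Suppose first that
\[
\lambda:=\frac1{\tau_m}-\sup(\partial_xJ)_+>0,\qquad0\le J\le\sigma\sqrt{\pi\lambda}.
\]
Then \eqref{diss} holds, and $y\mapsto J(x,y)\mathsf s(y)$ is uniformly Lipschitz with oscillation at most $\sigma\sqrt{\pi\lambda}$. Corollary~\ref{bounded} gives
\[
\sup_{t\ge0}\E(V^j_t-\bar V^j_t)^2\le C/N .
\]
This holds however steeply $J$ depends on the presynaptic potential, which affects only the constant.

Now let $J>0$ be constant, $I=-J/2$ and $V^j_0=0$. Since $J\mathsf s(y)-J/2=\frac J2\tanh(y/2)$, the network \eqref{network} is exactly the extremal model \eqref{toy}, with $\lambda=1/\tau_m$ and $\kappa\omega(r)=J\tanh(r/4)$. Here
\[
\kappa=\frac J{J_c},\qquad J_c=\frac1{\tau_m\,\E\,\mathsf s'(Z)},\qquad \mathrm{Var}\,Z=\frac{\sigma^2\tau_m}2 .
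\]
For $J_c/2\le J\le(1+\eps_0)J_c$ and $N\ge N_0$, Theorem~\ref{main} gives
\[
c\,R_N(J/J_c)\le\sup_{t\ge0}\E(V^j_t-\bar V^j_t)^2\le C\,R_N(J/J_c).
\]

The bound $O(N^{-2/3})$ is stated for \eqref{network} in \cite{SMT} without a restriction on the size of $J$, but a restriction is necessary. Below $J_c$ the bound improves to $N^{-1}$. At $J_c$ the true order is $N^{-1/2}$, and just above $J_c$ the error does not tend to zero. The general theorem of \cite{SMT} is not contradicted, since its domination hypothesis fails for $J\ge J_c$.

\end{document}
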